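# OVERLAPPED STRUCTURALLY RANDOM MATRICES: A TWO-THIRDS LAW FOR THE COST OF STREAMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many extra measurements ℓ₁ reconstruction needs when a signal of length $n$ is sampled in frames of length $s$. Each frame is passed through an independent Haar-random orthogonal transform and subsampled at random. The signal has about $k=o(n)$ nonzero coefficients, with random positions and signs. The overhead is measured relative to the Donoho–Tanner threshold of a dense Gaussian matrix. For $ks/n\gg\log(n/s)$ and $s\ll nk^{-1/4}$, we prove three statements. (i) With half-overlapping frames, an overhead asymptotic to $\big(\frac{n}{ks}\log\frac{n}{sk^{1/4}}\big)^{2/3}$ suffices in every orthonormal basis. (ii) In the identity basis this overhead is necessary, constant included. (iii) Every fixed overlapping window has the same exponent 2/3, whereas disjoint frames have exponent 1/2. The new exponent comes from the ground state of a random Schrödinger operator.

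***Index Terms***— Compressive sampling, structurally random matrices, streaming, phase transition, random Schrödinger operators

## 1. INTRODUCTION

A streaming encoder sees only a short stretch of its input at a time, and it pays for this in measurements. Do, Tran and Gan [1, 2] quantified the price for structurally random matrices, which randomize the signal, apply an orthonormal seed with $s$ nonzero entries per row, and subsample. For $k$ coefficients with random positions and signs, Theorem 3.2 of [1] asks for
$$O\big((k+(n/s)\sqrt k\,\log^{3/2}n)\log n\big)$$
measurements. This is $O(k\log n)$ only when $s\gtrsim nk^{-1/2}\log^{3/2}n$. We ask what the exact price is, and whether block processing is the cheapest way to stream.

The first family of related results concerns dense matrices. Gaussian measurements have a sharp threshold $m_*\sim2k\log(n/k)$ [3, 4, 5]. For $k$ proportional to $n$, the Gaussian threshold was recently extended to matrices whose row-space projection is delocalized [6]. Block-diagonal matrices with short blocks violate that condition.

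The second family concerns block-diagonal and banded matrices. Restricted isometry bounds for the former hold up to logarithmic factors [7]. The closest work is that of Monajemi and Donoho [8], who found that $B$ disjoint blocks of length $s$ displace the threshold by order $\sqrt{\log B/s}$. They proved this for coefficients in $[0,1]$ with equal sparsity in all blocks, and confirmed it experimentally in other cases. Banded matrices have been studied as spatially coupled matrices [9, 10], where coupling was observed not to improve the leading-order ℓ₁ threshold.

In this paper, we show that overlap improves the exponent of the next term. In the regime specified below, the worst-case threshold over all bases is $(1+\varepsilon)m_*$, where
$$\varepsilon\sim\Big(\frac{2n}{ks}\log\frac ns\Big)^{1/2}\ \text{(disjoint frames)},\qquad \varepsilon\sim\Big(\frac{n}{ks}\log\frac{n}{sk^{1/4}}\Big)^{2/3}\ \text{(half overlap)}.\tag{1}$$
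The first law has the form found in [8] and is included for comparison. The second is our main result, and we know of no earlier version of it. Both concern ℓ₁ decoding with Haar-random frame transforms, rather than the fixed Hadamard or DCT blocks used in [1].

The mechanism is as follows. A disjoint block fails as soon as it holds too many nonzeros. With overlap, a harmful null vector spreads over some number $L$ of frames. Its nonuniform profile costs order $L^{-2}$, while the most crowded run of $L$ frames offers a gain of order $L^{-1/2}$. The same competition governs the ground state of a Schrödinger operator with white-noise potential [11, 12].

Section 2 defines the encoder and states the results. Section 3 proves the upper bounds, Section 4 proves the lower bound, and Section 5 concludes.

## 2. OVERLAPPED STRUCTURALLY RANDOM MATRICES

### 2.1. Basic Definitions

Let $n=Nb$. Split $h\in\mathbb R^n$ into *cells* $h_j\in\mathbb R^b$, indexed cyclically by $j\in\mathbb Z_N$. Unmarked norms are Euclidean.

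**Definition 2.1.1:** A *window* is a probability vector $(\omega_0,\dots,\omega_{q-1})$ with positive entries. Its mean and variance are $\mu=\sum l\omega_l$ and $\tau^2=\sum(l-\mu)^2\omega_l$. For $a\in\mathbb Z_N$, the $a$-th *frame* of $h$ is
$$P_ah=(\sqrt{\omega_l}\,h_{a+l})_{0\le l<q}\in\mathbb R^s,\qquad s=qb .$$
Note that $\sum_aP_a^TP_a=I$.

**Definition 2.1.2:** The encoder $\Phi$ multiplies the frames by independent Haar-distributed orthogonal $s\times s$ matrices. It keeps each output independently with probability $\alpha/q$, so the expected number of measurements is $\alpha n$.

For $q=1$ this is a structurally random matrix with a block-diagonal seed. The random signs of [1] are absorbed in the Haar matrices. *Half overlap* means $\omega=(1/2,1/2)$.

**Definition 2.1.3:** For $0<\rho<1$ and a standard normal $g$, let
$$\delta=\min_{t\ge0}\ \big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|g|-t)_+^2\big\},\tag{2}$$
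and let $t$ denote the minimizer. The Donoho–Tanner threshold is $m_*=\delta n$. The *overhead* $\varepsilon$ is defined by $\alpha=(1+\varepsilon)\delta$.

### 2.2. Problem Formulation and Main Results

**Assumption 2.2.1:** The signal is $x=\Psi c$, where $\Psi$ is a deterministic orthonormal matrix. The signs $\sigma_i=\operatorname{sgn}c_i$ are i.i.d. and independent of $\Phi$. They equal $1$ and $-1$ with probability $\rho/2$ each, and $0$ otherwise. The magnitudes are arbitrary. We write $T$ for the support, $k=\rho n$ and $\kappa=\rho b$. The decoder minimizes $\|c'\|_1$ subject to $\Phi\Psi c'=\Phi x$.

**Assumption 2.2.2:** The window is fixed. As $n\to\infty$, we have $\rho\to0$, $\kappa/\log N\to\infty$ and $\Gamma\to\infty$, where
$$\Gamma=\log N\quad(q=1),\qquad \Gamma=\log(N\kappa^{-1/3})\quad(q\ge2).$$

The last condition says $s\ll n$ for $q=1$, and $s\ll nk^{-1/4}$ for $q\ge2$. Put
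$$\theta=\frac{\Gamma}{\kappa},\qquad \nu=\sqrt{\frac{\log N}{\kappa}},\qquad \varepsilon_*=\begin{cases}\sqrt{2\theta},&q=1,\\[2pt] \big(3\theta/(16\tau)\big)^{2/3},&q\ge2.\end{cases}\tag{3}$$
Below, "w.h.p." means with probability tending to one, and $\gamma\in(0,1)$ is fixed.

**Theorem 2.2.1:** (*Universal upper bound*) Under Assumptions 2.2.1 and 2.2.2, let $\varepsilon\ge(1+\gamma)\varepsilon_*$. For every orthonormal $\Psi$, w.h.p. $c$ is the unique minimizer.

**Theorem 2.2.2:** (*Matching lower bound*) Under the same assumptions, let $\varepsilon\le(1-\gamma)\varepsilon_*$. Suppose that $\Psi$ is block diagonal with one $b\times b$ block per cell, for example the identity or a block DCT. Then w.h.p. $c$ is not a minimizer.

For $q\ge2$, we have $\Gamma=\frac43\log\frac n{sk^{1/4}}+O(1)$, so
$$\varepsilon_*\sim\Big(\frac{q}{4\tau}\cdot\frac{n}{ks}\log\frac{n}{sk^{1/4}}\Big)^{2/3}.$$
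Half overlap has $q/(4\tau)=1$, which gives (1). Since $\tau<q/2$, no fixed window improves on half overlap by more than a factor $2^{2/3}$. Randomly permuting the input cannot help when $\Psi=I$, because the law of $\sigma$ is permutation invariant.

At the upper end $s\asymp nk^{-1/4}$ of the range, the overhead approaches $k^{-1/2}$. This is the relative fluctuation of $|T|$ itself.

For images, index the cells by $\mathbb Z_{N_1}^2$, where $N=N_1^2$ and $N_1$ is a power of two. Use a fixed positive window on $\{0,\dots,q-1\}^2$ with $q\ge2$. Frames then have length $q^2b$, and outputs are kept with probability $\alpha/q^2$.

**Theorem 2.2.3:** (*Two-dimensional frames*) For this encoder, suppose that Assumption 2.2.1 holds, $\rho\to0$, $\nu\to0$ and $\kappa\le N$. Let $\varepsilon\ge C\nu^2\log^2(1/\nu)$, where $C$ depends only on the window. For every orthonormal $\Psi$, w.h.p. $c$ is the unique minimizer.

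The proofs share the following reductions and two propositions. All asymptotic estimates are uniform in $\Psi$ and in the cell and frame indices. Constants may depend on the window and on $\gamma$.

Adding measurements cannot hurt, so we take $\varepsilon$ equal to its bound in each theorem. Put $M=\delta b$. Under Assumption 2.2.2 we have $\nu^2=o(\varepsilon_*)$. For $q\ge2$ this follows from $\nu^2=\theta+(\log\kappa)/(3\kappa)$.

Let $m_a$ be the number of outputs kept from frame $a$. Given these counts, we may replace the retained rows by independent standard Gaussian $m_a\times s$ matrices $G_a$. The law of the kernel is unchanged. Finally, let
$$\phi(v)=\sum_{i\in T}\sigma_iv_i+\sum_{i\notin T}|v_i|$$
be the directional derivative of the ℓ₁ norm at $c$.

The first proposition adapts Gordon's inequality [13] to several matrices. The version in [14] loses a factor of two per matrix. We need to lose only one such factor in total.

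**Proposition 2.2.1:** Let $\mathcal U,\mathcal V$ be compact sets of tuples $(u_a)$ and $(v_a)$, with $\|v_a\|\le R_a$ on $\mathcal V$. Let $\psi$ be continuous on $\mathcal V$. For independent standard Gaussian matrices $G_a$ and vectors $\beta_a,\beta_a'$ of matching sizes,
$$\mathbb P\Big(\min_{\mathcal U}\max_{\mathcal V}\Big[\sum_a\langle v_a,G_au_a\rangle-\psi(v)\Big]\le0\Big)\le2\,\mathbb P\Big(\min_{\mathcal U}\max_{\mathcal V}\,[Y_{uv}-\psi(v)]\le0\Big),$$
where $Y_{uv}=\sum_a\big(\|u_a\|\langle\beta_a,v_a\rangle-R_a\langle\beta_a',u_a\rangle\big)$.

*Proof:* Let $X_{uv}=\sum_a(\langle v_a,G_au_a\rangle+z_aR_a\|u_a\|)$, with independent standard normals $z_a$. Then
$$\mathbb EX_{uv}X_{u'v'}-\mathbb EY_{uv}Y_{u'v'}=\sum_a\big(\|u_a\|\|u_a'\|-\langle u_a,u_a'\rangle\big)\big(R_a^2-\langle v_a,v_a'\rangle\big).$$
This is nonnegative, and it vanishes when $u=u'$. Under these two conditions, Gordon's inequality, extended from finite nets by continuity, gives
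$$\mathbb P(\min\max(X-\psi)\le0)\le\mathbb P(\min\max(Y-\psi)\le0).$$
On the event on the left side of the proposition, choose a minimizer $u^*$ depending only on $(G_a)$. With conditional probability at least 1/2, we have $\sum z_aR_a\|u_a^*\|\le0$, and then $\min\max(X-\psi)\le0$. ∎

For a scalar $g$ and a sign $\sigma$, define the residual
$$\eta(g,\sigma)=g-t\sigma\quad(\sigma\ne0),\qquad \eta(g,0)=\operatorname{sgn}(g)(|g|-t)_+ .$$

**Proposition 2.2.2:** Let $g$ be standard normal, let $\sigma$ be an independent copy of $\sigma_1$, and let $\rho\to0$. Then $\eta$ is symmetric, $t\to\infty$, and
$$\mathbb E\eta^2=\mathbb Eg\eta=\delta\sim\rho t^2,\qquad \mathbb E\eta^4\sim\rho t^4,$$
$$\mathbb E\eta^{2d}+\mathbb E|g\eta|^d\le\rho\,d!\,(Ct^2)^d\quad(d\ge1).$$
Moreover, $\mathbb E[\eta^2+\eta^4;\sigma=0]=O(\rho)$ and $\mathbb E[g\eta;\sigma\neq0]=\rho$.

*Proof:* Let $Z=(|g|-t)_+$. Stationarity in (2) gives $(1-\rho)\mathbb EZ=\rho t$, which forces $t\to\infty$. Integration by parts gives
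$$\mathbb EZ^{d+2}+t\,\mathbb EZ^{d+1}=(d+1)\mathbb EZ^d .$$
Dropping one or the other term on the left and using induction yields
$$(1-\rho)\mathbb EZ^d\le\rho\,d!\,t^{2-d},\qquad(1-\rho)\mathbb EZ^{2d}\le2\rho\,(2d-1)!! .$$
When $\sigma=0$, we have $\eta^2=Z^2$ and $g\eta=Z^2+tZ$. When $\sigma\ne0$, the variable $\eta$ is normal with mean $\mp t$ and variance one. The claims follow by adding the two contributions. In particular, $\mathbb Eg\eta=\rho+(1-\rho)\mathbb EZ^2+\rho t^2=\delta$. ∎

Thus $M\sim\kappa t^2\gg\kappa$.

Both uses of Proposition 2.2.1 involve independent standard Gaussian vectors $g_a\in\mathbb R^s$ and $g_a'\in\mathbb R^{m_a}$. Put $\zeta_a=\|g_a'\|^2$. This is a sum of $s$ independent Bernoulli$(\alpha/q)$ multiples of $\chi_1^2$ variables, so
$$\mathbb E\zeta_a=(1+\varepsilon)M,\qquad\log\mathbb Ee^{y(\zeta_a-\mathbb E\zeta_a)}\le CMy^2\quad(|y|\le1/4).\tag{4}$$
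Hence, w.h.p., $\zeta_a=M(1+O(\nu+\varepsilon))$ for all $a$.

For a probability vector $r$ on the cells, define
$$R_a=\Big(\sum_l\omega_lr_{a+l}^2\Big)^{1/2},\qquad\bar R_a=\sum_l\omega_lr_{a+l},\qquad\mathcal E(r)=\sum_a(R_a-\bar R_a)\ge0 .$$
For $q\ge2$, we also put $L=2\tau/\sqrt{\varepsilon_*}$. Then $\theta\asymp L^{-3}$ and $N/L\asymp e^\Gamma\Gamma^{1/3}$.

## 3. EXACT RECONSTRUCTION ABOVE THE THRESHOLD

*Proof of Theorem 2.2.1:*

**(i) Reduction to a random potential.** If reconstruction fails, some $h\in\ker\Phi$ satisfies $\sum_j\|h_j\|=1$ and $\phi(\Psi^Th)\le0$.

Condition on $\sigma$ and the counts $m_a$. Apply Proposition 2.2.1 with $u_a=P_ah$, where $h$ ranges over the vectors satisfying these two conditions. Take $\mathcal V$ to be a product of unit balls and $\psi=0$. The failure probability is at most twice the probability that some such $h$ satisfies
$$\sum_a\sqrt{\zeta_a}\,\|P_ah\|\le\langle\bar g,h\rangle,\qquad\bar g=\sum_aP_a^Tg_a\sim\mathcal N(0,I_n).$$

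Let $\eta\in\mathbb R^n$ be the coordinatewise residual of $(\Psi^T\bar g,\sigma)$, and put $e=\Psi\eta$. The vector $(\Psi^T\bar g-\eta)/t$ is a subgradient of the ℓ₁ norm at $c$. Hence $\langle\bar g-e,h\rangle\le t\phi(\Psi^Th)\le0$. With $r_j=\|h_j\|$, we obtain
$$\sum_a\sqrt{\zeta_a}\,R_a\le\sum_jr_j\|e_j\|.$$

Write $R_a=\bar R_a+(R_a-\bar R_a)$. Then use
$$2\|e_j\|/\sqrt M\le1+\|e_j\|^2/M,\qquad 2\sqrt{\zeta_a/M}=1+\zeta_a/M-O(\nu^2+\varepsilon^2).$$
This gives
$$\langle r,V\rangle\ge\varepsilon+(2-o(1))\mathcal E(r)-O(\nu^2+\varepsilon^2),\tag{5}$$
where
$$V_j=\varepsilon+\frac1M\Big(\|e_j\|^2-\sum_l\omega_l\zeta_{j-l}\Big)$$
has mean zero. It remains to show that w.h.p. no probability vector $r$ satisfies (5).

**(ii) Tails of the potential.** The $V_j$ may be dependent. The next proposition shows that this does no harm in any basis. Its off-diagonal estimate is a sparse Hanson–Wright bound in the spirit of [15].

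**Proposition 3.1:** Uniformly over unit vectors $y\in\mathbb R^N$ and $0<z=O(\sqrt{\log N})$,
$$\mathbb P\big(\langle y,V\rangle>z/\sqrt\kappa\big)\le\exp\big(-(1-o(1))z^2/2\big).\tag{6}$$

*Proof:* We show that every $y$ with $\|y\|_\infty=o(\kappa)$ satisfies
$$\log\mathbb Ee^{\langle y,V\rangle}\le(1+o(1))\|y\|^2/(2\kappa).$$
Chernoff's bound then gives (6), since $z\sqrt\kappa=o(\kappa)$.

The $\zeta_a$ are independent of $e$. By (4), they contribute $O(\|y\|^2/M)=o(\|y\|^2/\kappa)$.

The remaining part is $\eta^TB\eta-\mathbb E\eta^TB\eta$, where $B=M^{-1}\Psi^T\operatorname{diag}(y_jI_b)\Psi$. This matrix satisfies
$$t^2\|B\|_{\rm op}=o(1),\qquad\rho t^4\|B\|_F^2=(1+o(1))\|y\|^2/\kappa .$$
Fix conjugate exponents $p,p'>1$. Use Hölder's inequality to separate the diagonal of $B$ from its off-diagonal part $B'$.

For the diagonal, expanding the exponential and using Proposition 2.2.2 gives
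$$\frac1p\sum_i\log\mathbb Ee^{pB_{ii}(\eta_i^2-\delta)}\le(p+o(1))\,\rho t^4\|B\|_F^2/2 .$$

For $B'$, convex decoupling [16, Theorem 6.1.1] gives $\mathbb Ee^{p'\eta^TB'\eta}\le\mathbb Ee^{4p'\eta^TB'\eta'}$, where $\eta'$ is an independent copy of $\eta$. The odd moments of $\eta_i$ vanish. Its even moments are at most those of $Ct\,\xi_i$ times an independent standard normal, where $\xi_i$ is Bernoulli$(\rho)$. We may therefore replace $\eta$, and then $\eta'$, by such Bernoulli–Gaussian vectors.

Independent standard Gaussian vectors $g,g'$ satisfy $\mathbb Ee^{g^TQg'}\le e^{\|Q\|_F^2}$ when $\|Q\|_{\rm op}\le1/2$. The expectation is therefore at most
$$\mathbb E\exp\sum_{i,i'}w_{ii'}\xi_i\xi'_{i'},\qquad w_{ii'}=Cp'^2t^4(B'_{ii'})^2 .$$
The row and column sums of $w$ are $o(1)$. For $0\le u\le1$ we have $\mathbb Ee^{u\xi_i}\le e^{2\rho u}$. Applying this first to $\xi$ and then to $\xi'$ bounds the logarithm by
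$$4\rho^2\sum w_{ii'}=O(p'^2\rho^2t^4\|B\|_F^2)=o(\|y\|^2/\kappa).$$
Now let $p\downarrow1$. ∎

For $q=1$, a union bound gives $\max_jV_j\le(1+o(1))\sqrt{2\theta}$ w.h.p. This excludes (5). From now on, $q\ge2$.

**(iii) Removing short-range fluctuations.** Write $(\nabla r)_j=r_{j+1}-r_j$. We have $R_a^2-\bar R_a^2\ge\omega_0\omega_1(\nabla r)_a^2$, $R_a\le C\bar R_a$ and $\sum\bar R_a=1$. Cauchy–Schwarz therefore gives
$$\|\nabla r\|_1\le C\sqrt{\mathcal E(r)}.\tag{7}$$
Summation by parts shows that, uniformly in $r$,
$$\|S\|_\infty=o(1/L)\quad\Longrightarrow\quad|\langle r,\nabla S\rangle|=o(\varepsilon_*+\mathcal E(r)).\tag{8}$$

Put $\Lambda=\min(\Gamma,L)^{1/4}$ and $J=\lceil L/\Lambda\rceil$. Partition $\mathbb Z_N$ into segments with lengths between $J$ and $2J$. There are $e^{(1+o(1))\Gamma}$ segments. Let $\bar V$ be obtained by averaging $V$ on each segment.

We first bound $\bar V$. Consider a run of $\lceil\Lambda^2\rceil+2$ consecutive segments. The vectors supported on this run and constant on segments form a space of dimension $O(\sqrt\Gamma)$. Its unit sphere has a $1/\Lambda$-net of size $e^{o(\Gamma)}$. Apply (6) to all net points in all runs. W.h.p.,
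$$\sum_{j\in\text{run}}\bar V_j^2\le(2+o(1))\theta\quad\text{for every run}.\tag{9}$$
In particular, $\|\bar V\|_\infty=O(\sqrt{\theta/J})=O(\Lambda^{1/2}L^{-2})$.

Next we bound $V-\bar V$. For each $2^i\le2J$, cut every segment from its left end into pieces of length $2^i$, discarding the remainder. There are at most $N/2^i$ pieces. By (6), except with probability $O(2^i/N)$, the sum of $V$ on every piece is at most
$$3\sqrt{2^i\log(N/2^i)/\kappa}$$
in absolute value. These exceptional probabilities add up to $O(J/N)=o(1)$.

Every initial part of a segment is a disjoint union of such pieces, with at most one of each length. Its sum is therefore $O(\sqrt{J\theta})=o(1/L)$. It follows that $V-\bar V=\nabla S$ with $\|S\|_\infty=o(1/L)$. By (8),
$$\langle r,V\rangle=\langle r,\bar V\rangle+o(\varepsilon_*+\mathcal E(r)).\tag{10}$$

**(iv) The ground state.** Extend $\bar V$ to the circle $\mathbb R/N\mathbb Z$, constant on each $[j,j+1)$. Put $p=1+\gamma$. Let $\lambda$ be the largest eigenvalue of
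$$4\tau^2\,\frac{d^2}{dx^2}+p\bar V ,$$
and let $f>0$ be its eigenfunction.

We use Keller's inequality [17]. For $W\in L^2(\mathbb R)$ and $F\in H^1(\mathbb R)$, it states that
$$\int WF^2-4\tau^2\int F'^2\le\Big(\frac3{32\tau}\int W^2\Big)^{2/3}\int F^2 .$$
Let $\chi$ be a sine arch supported on an interval of length $\Lambda L$, with $\int\chi^2=1$. Apply the inequality to $F=f\,\chi(\cdot-y)$, with $W=p\bar V$ on the support of $F$ and zero elsewhere. That support lies within one run, so (9) applies.

Now integrate over $y$. The cross term vanishes because $\int\chi\chi'=0$, and $\int\chi'^2=\pi^2/(\Lambda L)^2=o(\varepsilon_*)$. Hence
$$\lambda\le(p^{4/3}+o(1))\,\varepsilon_* .\tag{11}$$

The periodic Lipschitz function $u=2f'/f$ satisfies, almost everywhere,
$$2\tau^2u'+\tau^2u^2+p\bar V=\lambda .$$
Thus $u$ is strictly decreasing wherever $\tau^2u^2>\|\lambda-p\bar V\|_\infty$. This cannot happen at an extremum of a periodic function. Since also $|\lambda|\le p\|\bar V\|_\infty$, we get
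$$\|u\|_\infty=O(\Lambda^{1/4}/L),\qquad\|u'\|_\infty=O(\Lambda^{1/2}/L^2).$$
In particular, $u^3$ and $uu'$ are $o(\varepsilon_*)$. Write $u_j=u(j)$ and integrate the equation over $[j,j+1]$:
$$p\bar V_j=\lambda-\tau^2u_j^2-2\tau^2(\nabla u)_j+o(\varepsilon_*).\tag{12}$$

On the other hand, Cauchy–Schwarz gives
$$R_a\ge\sum_l\omega_lr_{a+l}\,\frac{1+(l-\mu)u_a}{\sqrt{1+\tau^2u_a^2}} .$$
Expanding to second order and summing over $a$ yields
$$2\mathcal E(r)\ge\sum_jr_j\Big(2\sum_l\omega_l(l-\mu)u_{j-l}-\tau^2u_j^2\Big)-o(\varepsilon_*).$$
Combining this with (12), we obtain
$$p\langle r,\bar V\rangle-2\mathcal E(r)\le\lambda-2\sum_jr_j\Big[\tau^2(\nabla u)_j+\sum_l\omega_l(l-\mu)u_{j-l}\Big]+o(\varepsilon_*).$$

The bracket is a fixed finite filter applied to $u$, and it annihilates constant and linear sequences. It therefore equals $\nabla S'$, where $S'$ is a fixed combination of shifts of $\nabla u$. Since $\|S'\|_\infty=O(\|u'\|_\infty)=o(1/L)$, estimate (8) applies. Together with (10) and (11), it gives
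$$\langle r,V\rangle\le(p^{1/3}+o(1))\,\varepsilon_*+(2/p+o(1))\,\mathcal E(r)$$
for all $r$. Since $\varepsilon=p\varepsilon_*$ and $p>1$, this excludes (5). ∎

*Proof of Theorem 2.2.3:* The proofs of (5), (6) and (7) carry over, with $\nabla$ now including both directions.

Let $\Pi_i$ denote averaging over dyadic squares of side $2^i$. By (6), w.h.p. $\|\Pi_iV\|_\infty\le C\nu2^{-i}$ for all $i$. The discrete ℓ₁ Poincaré inequality on squares gives
$$\|(\Pi_i-\Pi_{i+1})r\|_1\le C2^i\|\nabla r\|_1 .$$
Take $I=\lfloor\log_2(1/\nu)\rfloor$. Then $2^I\le N_1$, because $\kappa\le N$. By (7),
$$\langle r,V\rangle=\sum_{i<I}\langle(\Pi_i-\Pi_{i+1})r,\Pi_iV\rangle+\langle r,\Pi_IV\rangle\le C\nu I\sqrt{\mathcal E(r)}+C\nu^2 .$$
This is at most $\mathcal E(r)+C'\nu^2I^2$, which excludes (5) when the constant in the theorem is large enough. ∎

## 4. FAILURE BELOW THE THRESHOLD

*Proof of Theorem 2.2.2:* The blocks of $\Psi$ can be absorbed into the Gaussian matrices by rotation invariance. We may thus take $\Psi=I$.

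**(i) Reduction to a construction.** If $c$ is a minimizer, the row space of $\Phi$ contains a subgradient at $c$. Hence there are vectors $w_a$ such that
$$\sum_a\langle w_a,G_aP_ah\rangle\le\phi(h)\quad\text{for all }h .$$

Let $r$ be a probability vector depending only on $\sigma$. Condition on $\sigma$ and the counts $m_a$, and apply Proposition 2.2.1 to the matrices $G_a^T$. Let $u=w$ range over a ball, let $v_a=P_ah$ with $\|h_j\|\le r_j$, and take $\psi=\phi(h)$.

The comparison min-max is positive, for every radius of the ball, if some $h$ satisfies
$$\|h_j\|\le r_j\ \ \forall j,\qquad\langle g_a,P_ah\rangle\ge R_a\sqrt{\zeta_a}\ \ \forall a,\qquad\phi(h)<0.\tag{13}$$
Letting the radius grow, we see that it suffices to construct such an $h$ w.h.p.

**(ii) Choosing a crowded region.** For $q=1$, let $r$ be the point mass at a cell $j_0$, and interpret $R_a/\bar R_a$ as 1. For $q\ge2$, let
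$$r_j\propto\operatorname{sech}^2\big(\operatorname{dist}(j,j_0)/L\big).$$

In the second case, $\log r$ is $2/L$-Lipschitz, so $R_a/\bar R_a=1+O(L^{-2})$. Away from the antipode of $j_0$, Taylor expansion gives
$$R_a^2-\bar R_a^2=\tau^2(\nabla r)_a^2+O(r_a^2L^{-3}).$$
The boundedly many frames at the antipode contribute $o(L^{-2})$ to $\sum_a(R_a^2-\bar R_a^2)/\bar R_a$. Riemann sums therefore give
$$\|r\|^2\sim\frac1{3L},\qquad\sum_a\frac{R_a^2}{\bar R_a}-1\sim\frac{4\tau^2}{3L^2}=\frac{\varepsilon_*}3 .$$
By (3), it follows that $\sqrt{2\theta}\,\|r\|\sim\frac43\varepsilon_*$.

Thus, for every $q$, we have $\sqrt\theta\,\|r\|\asymp\varepsilon_*$ and
$$\sqrt{2\theta}\,\|r\|-\Big(\sum_a\frac{R_a^2}{\bar R_a}-1\Big)=(1+o(1))\varepsilon_* .\tag{14}$$

Let $k_j$ be the number of nonzero coefficients in cell $j$. W.h.p., $2\kappa/3\le k_j\le2\kappa$ for all $j$.

**Proposition 4.1:** W.h.p. the center $j_0$ can be chosen so that
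$$\sum_jr_j(k_j/\kappa-1)\ge(1-o(1))\sqrt{2\theta}\,\|r\| .$$

*Proof:* We use Kolmogorov's lower exponential bound [18, Section 8.1]. Suppose that a sum of independent centered variables has variance one and summands bounded by $\beta$. If $z\to\infty$ and $\beta z\to0$, then it exceeds $z$ with probability at least $e^{-(1+o(1))z^2/2}$.

For $q\ge2$, choose $e^{(1-o(1))\Gamma}$ centers whose neighborhoods of radius $\Gamma L$ are disjoint. For $q=1$, use all cells as centers, with singleton neighborhoods. Restrict the sum for each center to its neighborhood.

The restricted sums are independent and have variance $(1-o(1))\|r\|^2/\kappa$. Viewed as sums over individual coefficients, their summands are bounded by $\|r\|/\kappa$. Apply the bound with $z=(1-\gamma')\sqrt{2\Gamma}$, for any fixed $\gamma'\in(0,1)$. This is allowed because $\beta z=O(\sqrt\theta)$. W.h.p. at least one restricted sum exceeds $z$ standard deviations.

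Each omitted part has variance $O(e^{-4\Gamma}\|r\|^2/\kappa)$. By Chebyshev's inequality and a union bound, w.h.p. all omitted parts have absolute value at most $\|r\|/\sqrt\kappa=o(\sqrt\theta\,\|r\|)$. Let $\gamma'\downarrow0$. ∎

Fix such a center as a function of $\sigma$, choosing it arbitrarily on the exceptional event.

**(iii) Separating the cells.** Put
$$y_a=\sqrt{\zeta_a}\,R_a/\bar R_a,\qquad\hat y_j=\Big(\sum_l\omega_ly_{j-l}^2\Big)^{1/2}.$$
W.h.p., $\hat y_j=\sqrt M(1+O(\nu+\varepsilon))$ for all $j$.

Let $g_{a,l}\in\mathbb R^b$ be the $l$-th piece of $g_a$. Cell $j$ interacts with the $q$ vectors $g_{j-l,l}$. Mix them by an orthogonal $q\times q$ matrix whose first row is $(\sqrt{\omega_l}\,y_{j-l}/\hat y_j)_l$, and call the results $g_j^{(0)},\dots,g_j^{(q-1)}$. The mixing matrices depend only on $(\sigma,\zeta)$. Hence all the new vectors are independent standard Gaussians, independent of $(\sigma,\zeta)$.

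Let $\eta_j$ be the residual of $g_j^{(0)}$ with respect to the signs in cell $j$. Let $\phi_j$ be the part of $\phi$ belonging to that cell.

**Proposition 4.2:** W.h.p., every cell has a vector $v_j$ with $\|v_j\|\le1$ such that
$$\langle g_j^{(0)},v_j\rangle=\hat y_j,\qquad\langle g_j^{(l)},v_j\rangle=0\quad(1\le l<q),$$
$$t\phi_j(v_j)\le\hat y_j-\|\eta_j\|+O\big(\sqrt M(\nu^2+\varepsilon^2)\big).$$

*Proof:* Drop the index $j$, write $g=g^{(0)}$, and let $T$ denote the support within the cell. Proposition 2.2.2, Bernstein's inequality and a union bound show that, w.h.p. in all cells,
$$\|\eta\|^2=M(1+O(\nu)),\qquad\langle g,\eta\rangle=M(1+O(\nu)),$$
$$\|\eta_{T^c}\|^2=o(M),\qquad\langle g,\eta_T\rangle=o(M).\tag{15}$$

We first meet the constraint involving $g$. Put
$$v(\lambda)=\eta_T+\lambda\eta_{T^c},\qquad F(\lambda)=\langle g,v(\lambda)\rangle/\|v(\lambda)\| .$$
By (15), $F(1)=\sqrt M(1+O(\nu))$, and $F'(\lambda)=(1+o(1))\sqrt M$ on $[1/2,2]$. Hence some $\lambda=1+O(\nu+\varepsilon)$ satisfies $F(\lambda)=(1+16q\nu^2)\hat y$.

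Let $v^0$ be the positive multiple of $v(\lambda)$ with $\langle g,v^0\rangle=\hat y$. For large $n$,
$$\|v^0\|^2=(1+16q\nu^2)^{-2}\le1-16q\nu^2 .$$
Outside $T$, the vector $v^0$ is a positive multiple of $\eta$. Therefore $t\phi(v^0)=\langle g-\eta,v^0\rangle$. The angle between $v^0$ and $\eta$ is $O(\nu+\varepsilon)$, so
$$\langle\eta,v^0\rangle\ge\|\eta\|-O\big(\sqrt M(\nu^2+\varepsilon^2)\big).$$
This proves the required inequality for $v^0$, and completes the proof if $q=1$.

It remains to meet the other $q-1$ constraints. Let $\mathcal W$ be the space of vectors supported on $T$ and orthogonal to both $g$ and $\sigma$. Then $\dim\mathcal W\ge\kappa/2$ and $v^0\perp\mathcal W$. The vectors $g^{(1)},\dots,g^{(q-1)}$ are independent of $v^0$ and $\mathcal W$.

W.h.p., in all cells, $|\langle g^{(l)},v^0\rangle|\le2\sqrt{\log N}$ for $1\le l<q$. The projections of these $q-1$ vectors onto $\mathcal W$ form a Gaussian matrix. Its least singular value is at least $\sqrt{\dim\mathcal W}-\sqrt q-z$, except with probability $e^{-z^2/2}$ [19]. Since $\kappa\gg\log N$, it is w.h.p. at least $\sqrt\kappa/2$ in all cells.

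Consequently, some $\Delta\in\mathcal W$ with $\|\Delta\|^2\le16q\nu^2$ cancels the $q-1$ inner products. The vector $v=v^0+\Delta$ has norm at most one. It has the same values of $\phi$ and $\langle g,\cdot\rangle$ as $v^0$. ∎

**(iv) Assembling the vector.** Put $h_j=r_jv_j$. Undoing the mixing gives $\langle g_{j-l,l},v_j\rangle=\sqrt{\omega_l}\,y_{j-l}$. Therefore
$$\langle g_a,P_ah\rangle=\bar R_ay_a=R_a\sqrt{\zeta_a}.$$
The first two conditions in (13) hold.

For the third, use
$$2\sqrt M\hat y_j\le M+\hat y_j^2,\qquad 2\sqrt M\|\eta_j\|=M+\|\eta_j\|^2-O(M\nu^2).$$
Since $\sum_jr_j\hat y_j^2=\sum_a\bar R_ay_a^2$, Proposition 4.2 gives
$$\frac{2t}{\sqrt M}\,\phi(h)\le\frac1M\sum_a\zeta_a\frac{R_a^2}{\bar R_a}-\frac1M\sum_jr_j\|\eta_j\|^2+o(\varepsilon_*).\tag{16}$$

Condition on $\sigma$. The first term has mean $(1+\varepsilon)\sum_aR_a^2/\bar R_a$. For the second, with $Z=(|g|-t)_+$ and $g$ standard normal,
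$$\mathbb E\big[\|\eta_j\|^2\mid\sigma\big]=M+(k_j-\kappa)(1+t^2-\mathbb EZ^2).$$
Here $1+t^2-\mathbb EZ^2\sim M/\kappa$. By Proposition 4.1, the second term has mean at least $1+(1-o(1))\sqrt{2\theta}\,\|r\|$.

Both terms are weighted sums of independent variables. We have $\operatorname{Var}\zeta_a=O(M)$ and
$$\operatorname{Var}(\|\eta_j\|^2\mid\sigma)\le k_j(2+4t^2)+b\,\mathbb EZ^4=O(M).$$
Thus both terms have standard deviation $O(\|r\|/\sqrt M)=o(\varepsilon_*)$.

By Chebyshev's inequality and (14), the right side of (16) is w.h.p. at most
$$\varepsilon-\varepsilon_*+o(\varepsilon_*)=-(\gamma-o(1))\varepsilon_*<0 .$$
This establishes (13). ∎

## 5. CONCLUSIONS AND FUTURE WORKS

For Haar-random frames and uniformly sparse signals with $k=o(n)$, we have determined the leading overhead of streaming throughout the range of Assumption 2.2.2. Up to the logarithms in (1), an overhead $\varepsilon$ requires frames of length $(n/k)\varepsilon^{-2}$ when they are disjoint. Half overlap reduces this to $(n/k)\varepsilon^{-3/2}$, and no fixed window improves the exponent.

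The results are asymptotic, and the lower bound applies to these encoders under ℓ₁ decoding. It remains open whether fixed Hadamard or DCT frames with random signs obey the same law. Other open questions are the constant for fixed $k/n$ and a lower bound matching Theorem 2.2.3.
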